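\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newtheorem{DEF}{Definition}[section]
\newtheorem{TM}[DEF]{Theorem}
\newtheorem{PROP}[DEF]{Proposition}
\newtheorem{LM}[DEF]{Lemma}
\newtheorem{COR}[DEF]{Corollary}
\newtheorem{REM}[DEF]{Remark}
\newtheorem{QUE}[DEF]{Question}
\numberwithin{equation}{section}

\title[Fairness in voting with greedy sampling]{An exact criterion and the sharp worst-case rate for asymptotic fairness in voting with greedy sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In voting with greedy sampling, nodes are drawn with replacement until $k$ distinct nodes have appeared. We consider the scheme in which nodes are drawn proportionally to their weights and all draws count equally, with $k\ge2$ and at least $k$ nodes of positive weight. Gutierrez, M\"uller and \v{S}ebek proved that, for fixed $k$, the effect of splitting a node on its voting power vanishes if the largest weight tends to zero.

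We replace this sufficient condition by an exact one, which also allows $k$ to vary: the scheme is asymptotically fair if and only if $p_i(1-p_i)/k\to0$ for the weight $p_i$ of every node $i$. The largest gain from splitting, over all weight distributions, is $(\gamma+o(1))/k$ as $k\to\infty$, for an explicit constant $\gamma\approx0.3165$. We also find the leading term of the gain when all weights are small compared with $1/k$, and we disprove, for every $k\ge3$, the conjecture that splitting always increases voting power.
\end{abstract}

\keywords{asymptotic fairness, greedy sampling, inverse sampling, voting power, Sybil protection}
\maketitle

\section{Introduction}

This article asks how much a participant in a weighted voting protocol can gain by appearing under several identities. In protocols such as the fast probabilistic consensus \cite{PB}, a node repeatedly polls a random sample of the network and updates its opinion according to the average answer. The expected share of a node in this average is its voting power. If the voting power of a participant changes when its weight is divided among several nodes, then the protocol rewards either Sybil attacks or pooling. A protocol with neither incentive is called fair.

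Whether a protocol is fair depends on how the sample is taken. Throughout, nodes are drawn with probabilities equal to their weights and every draw counts equally. This is the voting scheme $(id,1)$. With a fixed number of draws with replacement it is fair \cite[Theorem 1]{MPCS}. In greedy sampling, the draws continue until $k$ distinct nodes have been seen. The number of draws then depends on the outcome, and splitting a node changes it.

Fairness under greedy sampling was studied by Gutierrez, M\"uller and \v{S}ebek \cite{GMS}; we use the numbering of the arXiv version. Their main result, Theorem 4.5, is that for fixed $k$ the scheme is asymptotically fair along every sequence of weight distributions whose largest weight tends to zero. For $k=2$ they computed the gain from splitting and showed that it is positive. They conjectured that it is positive for all $k$ (Conjecture 5.1), although some of their simulations indicate losses. The speed of convergence and the effect of increasing $k$ were examined by simulation. We know of no later work that improves on these results.

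Our first result is a necessary and sufficient condition. Let $P^{(n)}=(p_i^{(n)})_i$ be weight distributions with at least $k_n\ge2$ nodes of positive weight. By Theorem \ref{thm:criterion}, the scheme is asymptotically fair if and only if
\[
\frac{p_i^{(n)}(1-p_i^{(n)})}{k_n}\longrightarrow0\qquad\text{for every node } i.
\]
In particular, if $k_n\to\infty$, however slowly, then no further condition on the weights is needed. For Zipf weights with parameter $s$, asymptotic fairness holds exactly when $s\le1$ or $k_n\to\infty$.

We then determine the size of the gain. No splitting changes the voting power by more than $1/(k+1)$, and Theorem \ref{thm:sharp} shows that the largest possible change is $(\gamma+o(1))/k$ as $k\to\infty$, where
\begin{equation}\label{eq:gamma}
\gamma:=\sup_{0<u,y<1}\ \frac{u(1-u)(1-y)}{u+(1-u)y}\left(u+(1-u)\frac{1-y}{\log(1/y)}\right).
\end{equation}
Numerically, $\gamma\approx0.3165$. The proofs use only the bound $\gamma>0.316$, obtained at $(u,y)=(0.36,0.03)$. When $k$ times the largest weight tends to zero, which includes the setting of \cite[Theorem 4.5]{GMS}, Theorem \ref{thm:small} shows that splitting a weight $p$ into $x_1,\dots,x_r$ gains $(1+o(1))\frac{k-1}{k+1}(p^2-\sum_a x_a^2)$.

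Finally, we settle the conjecture. It fails for every $k\ge3$, see Proposition \ref{prop:counter}. In fact, a splitting whose smallest piece has weight $\eps$ strictly loses voting power as soon as $k\ge22\eps^{-1}\log(1/\eps)$, in every network with at least $k$ nodes of positive weight, see Theorem \ref{thm:loss}. For fixed $k$, a splitting into sufficiently many equal pieces does always gain, see Proposition \ref{prop:fine}.

The starting point of all proofs is an identity that expresses the difference between voting power and weight through the last draw alone. In survey sampling, greedy sampling is known as inverse sampling, and it is classical that the sample mean is unbiased if the last draw is discarded \cite{Sam,Pat}. The identity measures the effect of keeping it. Its proof telescopes the sample mean, a standard device for means at stopping times; see \cite{SW,SRR} for that subject. We also use the coupling of the samples before and after splitting from \cite{GMS}, the Poissonization of occupancy problems as in \cite{Kar}, and a two-point comparison of the kind used by Bennett \cite{Ben}.

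Section \ref{sec:prelim} fixes the notation. Section \ref{sec:greedy} proves the identity and derives the behavior of the voting power for large $k$. Section \ref{sec:fair} contains the criterion and the two rates. Section \ref{sec:counter} treats the conjecture and lists open questions. The extremal problem behind $\gamma$ is solved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Main definitions}
A weight distribution is a probability distribution $P=(p_j)_j$ on a countable set of nodes, and $\|P\|_\infty=\max_jp_j$. \emph{We always assume that $k\ge2$ and that at least $k$ nodes have positive weight}, so that greedy sampling terminates. Let $X_1,X_2,\dots$ be independent draws from $P$, and let $v$ be the first time at which $k$ distinct nodes have been drawn. The following notions are those of \cite{GMS} for the scheme $(id,1)$, except that $k$ may vary along a sequence.

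\begin{DEF}[Voting power]
The voting power of a set $B$ of nodes is
\[
V_k^{(P)}(B):=\bbE\Big[\frac1v\sum_{n=1}^v\ind{X_n\in B}\Big].
\]
\end{DEF}

\begin{DEF}[Gain of a splitting]
Let $r\ge2$. An $r$-splitting of a node $i$ replaces it by a set $B$ of $r$ new nodes, called pieces, with weights $x_1,\dots,x_r>0$ that sum to $p_i$. If $\widehat P$ is the resulting distribution, the gain of the splitting is
\[
\Delta:=V_k^{(\widehat P)}(B)-V_k^{(P)}(\{i\}).
\]
For a node of weight zero we set $\Delta=0$.
\end{DEF}

\begin{DEF}[Asymptotic fairness]
The scheme is asymptotically fair for the sequence $(P^{(n)},k_n)_n$ if, for every node $i$, every fixed $r$ and every sequence of $r$-splittings of $i$, the gains tend to zero.
\end{DEF}

When one node $i$ of positive weight is split, we write
\[
p=p_i,\qquad q=1-p,\qquad \sigma=pq .
\]
We couple the two networks as in \cite{GMS}. The sequence $(\widehat X_n)$ is obtained from $(X_n)$ by replacing each occurrence of $i$, independently, by the piece $a$ with probability $x_a/p$. Its stopping time $\widehat v$ satisfies $k\le\widehat v\le v$.

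We call the nodes different from $i$ and its pieces \emph{outside} nodes. Let $t_m$ be the time of the $m$-th draw of an outside node, let $Y_m=X_{t_m}$, and let $D_m$ be the number of distinct values among $Y_1,\dots,Y_m$. The $Y_m$ are independent with law $(p_j/q)_{j\ne i}$. They are also independent of the times $(t_m)$ and of the choices of pieces.

\subsection{Zipf's law}
Our running example is the Zipf law on $n$ nodes with parameter $s\ge0$,
\begin{equation}\label{eq:zipf}
p_j^{(n)}=\frac{j^{-s}}{\sum_{l=1}^nl^{-s}},\qquad 1\le j\le n.
\end{equation}
Its largest weight is asymptotic to $(1-s)n^{s-1}$ for $s<1$ and to $1/\log n$ for $s=1$. For $s>1$ it converges to a number in $(0,1)$.

\section{Voting power under greedy sampling}\label{sec:greedy}

Let $I_1,\dots,I_k$ be the distinct nodes in order of appearance. We use the following known fact, see \cite[Lemma 3]{BPS}.

\begin{LM}\label{lem:wait}
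Given $I_1,\dots,I_k$, the waiting times for successive new nodes are independent. The $j$-th one is geometric on $\{1,2,\dots\}$ with success probability $1-p_{I_1}-\dots-p_{I_{j-1}}$.
\end{LM}
\begin{proof}
If the nodes seen so far have total weight $R$, then the next new node is $a$ and takes $w$ draws with probability $R^{w-1}(1-R)\cdot p_a/(1-R)$. Multiply these probabilities.
\end{proof}

\begin{PROP}\label{prop:identity}
For every set $B$ of nodes,
\begin{equation}\label{eq:identity}
V_k^{(P)}(B)-P(B)=\bbE\left[\frac{\ind{X_v\in B}-P(B)}{v+1}\right].
\end{equation}
\end{PROP}
\begin{proof}
Let $\xi_n=\ind{X_n\in B}-P(B)$ and $\bar\xi_n=(\xi_1+\dots+\xi_n)/n$. Then
\[
\bar\xi_{v\wedge m}=\xi_1+\sum_{n=1}^{m-1}\ind{v>n}\,\frac{\xi_{n+1}-\bar\xi_n}{n+1}.
\]
The event $\{v>n\}$ says that $X_1,\dots,X_n$ take fewer than $k$ values. It is independent of $X_{n+1}$, so $\bbE[\ind{v>n}\xi_{n+1}]=0$. It is also invariant under permutations of $X_1,\dots,X_n$, so
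\[
\bbE[\ind{v>n}\bar\xi_n]=\bbE[\ind{v>n}\xi_n]=\bbE[(\ind{v>n-1}-\ind{v=n})\xi_n]=-\bbE[\ind{v=n}\xi_n].
\]
Hence $\bbE[\bar\xi_{v\wedge m}]=\bbE[\ind{v<m}\xi_v/(v+1)]$. Let $m\to\infty$ and use bounded convergence.
\end{proof}

\begin{COR}\label{cor:upper}
Every splitting satisfies
\[
|\Delta|\le\frac1{k+1}\qquad\text{and}\qquad |\Delta|\le\sigma\log\Big(1+\frac{k+1}{k^2\sigma}\Big)\le\sqrt{\frac{3\sigma}{2k}} .
\]
\end{COR}
\begin{proof}
For any distribution and any set $B$ of weight $p$, the right side of \eqref{eq:identity} is
\[
q\,\bbE\Big[\frac{\ind{X_v\in B}}{v+1}\Big]-p\,\bbE\Big[\frac{\ind{X_v\notin B}}{v+1}\Big].
\]
It lies in $[-p/(k+1),q/(k+1)]$. Since $\Delta$ is a difference of two such quantities, the first bound follows.

Next, the function $a(t)=\bbP(v=\lfloor t\rfloor,X_v\in B)$ on $[k,\infty)$ is at most $p$ and has integral at most $1$. As $1/t$ is decreasing,
\[
\bbE\Big[\frac{\ind{X_v\in B}}{v+1}\Big]\le\int_k^\infty\frac{a(t)}t\,dt\le p\int_k^{k+1/p}\frac{dt}t=p\log\Big(1+\frac1{kp}\Big).
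\]
The same holds for the complement of $B$, with $q$ in place of $p$. Thus \eqref{eq:identity} lies between $-\sigma\log(1+\frac1{kq})$ and $\sigma\log(1+\frac1{kp})$. This interval has length $\sigma\log(1+\frac{k+1}{k^2\sigma})$. For the last inequality use $\log(1+x)\le\sqrt x$ and $k\ge2$.
\end{proof}

We now let $k\to\infty$ along a sequence, with arbitrary distributions $P_k=(p_{k,j})_j$ and sets $B_k$. Define two measures on $[0,1]$ by
\[
\alpha_k=\sum_{j\in B_k}p_{k,j}\,\delta_{\exp(-kp_{k,j})},\qquad
\beta_k=\sum_{j\notin B_k}p_{k,j}\,\delta_{\exp(-kp_{k,j})}.
\]
By compactness, the assumption of the next result always holds along a subsequence.

\begin{PROP}\label{prop:limit}
Suppose that $\alpha_k\to\alpha$ and $\beta_k\to\beta$ weakly. Put $p=\alpha([0,1])$ and, for $t>0$,
\[
\lambda(t)=\int y^t\,\alpha(dy),\qquad\mu(t)=\int y^t\,\beta(dy).
\]
Let $T$ solve $\int_0^T(\lambda+\mu)=1$, with $T=\infty$ if there is no finite solution. Then
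\[
k\big(V_k^{(P_k)}(B_k)-P_k(B_k)\big)\longrightarrow\frac1T\left(\frac{\lambda(T)}{\lambda(T)+\mu(T)}-p\right),
\]
where the limit is read as $0$ if $T=\infty$.
\end{PROP}
\begin{proof}
Make the draws at the points of a Poisson process of rate $k$. At time $t$, node $j$ is unseen with probability $e^{-kp_{k,j}t}$, independently over $j$. Let $N(t)$ be the number of nodes seen, and let $\Lambda(t)$ and $\Lambda'(t)$ be the total weights of the unseen nodes in $B_k$ and in its complement. For $t>0$,
\[
\bbE\Lambda(t)\to\lambda(t),\qquad \operatorname{Var}\Lambda(t)\le\sum_jp_{k,j}^2e^{-kp_{k,j}t}\le\frac1{kt},
\]
and likewise for $\Lambda'$ and $\mu$. Moreover,
\[
\frac{\bbE N(t)}k=\int_0^t\bbE[\Lambda+\Lambda']\longrightarrow\int_0^t(\lambda+\mu),\qquad \operatorname{Var}N(t)\le\bbE N(t)\le kt .
\]
So $\Lambda(t)$, $\Lambda'(t)$ and $N(t)/k$ converge in probability to the limits of their means.

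The continuous function $\lambda+\mu$ is either identically zero or everywhere positive. Hence $\int_0^t(\lambda+\mu)$ is less than $1$ for $t<T$ and greater than $1$ for $t>T$. The times $\Theta'$ and $\Theta$ at which $N$ reaches $k-1$ and $k$ therefore both tend to $T$ in probability. Since $\Theta$ is the $v$-th point of the Poisson process and $v\ge k$, the strong law of large numbers gives $k\Theta/v\to1$ in probability. Thus the bounded variables $k/(v+1)$ tend to $1/T$ in probability, and \eqref{eq:identity} yields
\[
k\big(V_k^{(P_k)}(B_k)-P_k(B_k)\big)=\frac{\bbP(X_v\in B_k)-p}T+o(1).
\]
This settles the case $T=\infty$. If $T<\infty$, the monotonicity of $\Lambda,\Lambda'$ and the continuity of $\lambda,\mu$ give $\Lambda(\Theta')\to\lambda(T)$ and $\Lambda'(\Theta')\to\mu(T)$ in probability. We conclude by bounded convergence in
\[
\bbP(X_v\in B_k)=\bbE\left[\frac{\Lambda(\Theta')}{\Lambda(\Theta')+\Lambda'(\Theta')}\right].\qedhere
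\]
\end{proof}

\section{Asymptotic fairness}\label{sec:fair}

Corollary \ref{cor:upper} gives one half of the criterion. For the other half we need a splitting whose gain is bounded below independently of the weights of the outside nodes.

\begin{PROP}\label{prop:fine}
If a node is split into $r\ge50k^2/\sigma^2$ equal pieces, then $\Delta\ge\sigma^2/(100k)$.
\end{PROP}
\begin{proof}
Among the first $n$ draws, let $K_n$ be the number of draws of $i$, let $M_n$ be the number of distinct outside nodes, and let $R_n$ be their total weight. Let $\theta$ and $v^\circ$ be the times at which $M_n+K_n$ reaches $k-1$ and $k$, and let $\zeta$ be the time at which $M_n$ reaches $k-1$. Thus $v^\circ$ is the stopping time when every draw of $i$ counts as a new node. Put
\[
\Delta^\circ=\bbE\left[\frac{\ind{X_{v^\circ}=i}-p}{v^\circ+1}\right]-\bbE\left[\frac{\ind{X_v=i}-p}{v+1}\right].
\]
If the first $k$ draws of $i$ go to different pieces, then $\widehat v=v^\circ$. By \eqref{eq:identity},
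\[
|\Delta-\Delta^\circ|\le\binom k2\frac1r\cdot\frac1{k+1}\le\frac{\sigma^2}{100k}.
\]
It therefore suffices to prove that $\Delta^\circ\ge\sigma^2/(48k)$.

Condition on the first $n$ draws. The conditional mean of $\ind{v^\circ=n+1}(\ind{X_{n+1}=i}-p)$ is $pR_n\ind{M_n+K_n=k-1}$. With $v$ in place of $v^\circ$, it is
\[
pR_n\ind{K_n=0,M_n=k-1}-p(q-R_n)\ind{K_n\ge1,M_n=k-2}.
\]
Subtracting, we obtain a sum of nonnegative terms:
\[
\frac{\Delta^\circ}p=\sum_{n\ge1}\frac{\bbE\big[\ind{K_n\ge1}\big((q-R_n)\ind{M_n=k-2}+R_n\ind{M_n+K_n=k-1}\big)\big]}{n+2}.
\]
Here $(q-R_n)\ind{M_n=k-2}$ is the conditional probability of $\zeta=n+1$, and $M_n+K_n=k-1$ means $\theta\le n<v^\circ$. Restricting to $X_1=i$ and using $\theta\ge k-1$, we get
\begin{equation}\label{eq:two}
\frac{\Delta^\circ}{p^2}\ge\bbE\Big[\frac1{\zeta+1}\,\Big|\,X_1=i\Big]+\bbE\Big[R_{k-1}\frac{v^\circ-\theta}{v^\circ+1}\,\Big|\,X_1=i\Big].
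\end{equation}

Suppose first that $\bbP(D_{2k}\ge k-1)\ge1/2$. On this event $\zeta\le t_{2k}$, and we have $\bbE[t_{2k}\mid X_1=i]=1+2k/q$. By independence and Jensen's inequality, the first term in \eqref{eq:two} is at least $\frac12(2+2k/q)^{-1}\ge q/(6k)$, which suffices.

Suppose now that $\bbP(D_{2k}\le k-2)>1/2$. This forces $k\ge3$. Let
\[
h_m=\bbP(Y_{m+1}\in\{Y_1,\dots,Y_m\})=\sum_{j\ne i}\frac{p_j}q\Big(1-\Big(1-\frac{p_j}q\Big)^m\Big).
\]
This sequence is nondecreasing and concave, with $h_0=0$. Counting repeated values gives
\[
2kh_{2k}\ge\sum_{m<2k}h_m=\bbE[2k-D_{2k}]\ge k/2 .
\]
By concavity, $h_m\ge m/(8k)$ for $m\le2k$. With $J$ binomial with parameters $k-2$ and $q$, it follows that
\begin{equation}\label{eq:seen}
\bbE[R_{k-1}\mid X_1=i]=q\,\bbE[h_J]\ge\frac{q^2(k-2)}{8k}\ge\frac{q^2}{24}.
\end{equation}

Condition on the first $k-1$ draws and on the nodes that cause the later increments of $M_n+K_n$ up to time $v^\circ$. By the computation in Lemma \ref{lem:wait}, with $R$ the weight of the outside nodes seen, the waiting times for these increments are independent and geometric, with nonincreasing success probabilities. The last one is $U=v^\circ-\theta$. Now $v^\circ+1$ is the sum of these waiting times and of $k$ ones. So it is a sum of at most $2k$ independent terms, each stochastically dominated by $U$.

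Let $W$ be any of these terms other than $U$, and let $C$ be the sum of the remaining ones. Then $\bbE[(U-W)/(U+W+C)]\ge0$. Indeed, the fraction increases with $U$, and its mean is zero if $U$ is replaced by an independent copy of $W$. The conditional mean of $U/(v^\circ+1)$ is therefore at least $1/(2k)$. By \eqref{eq:seen}, the second term in \eqref{eq:two} is at least $q^2/(48k)$.
\end{proof}

\begin{TM}\label{thm:criterion}
Let $k_n\ge2$, and let $P^{(n)}$ have at least $k_n$ nodes of positive weight. The voting scheme $(id,1)$ is asymptotically fair for $(P^{(n)},k_n)_n$ if and only if
\begin{equation}\label{eq:criterion}
\frac{p_i^{(n)}(1-p_i^{(n)})}{k_n}\xrightarrow[n\to\infty]{}0\qquad\text{for every node }i.
\end{equation}
In that case the gain of each node tends to zero uniformly over all $r$ and all $r$-splittings.
\end{TM}
\begin{proof}
Sufficiency and uniformity follow from $|\Delta|\le\sqrt{3\sigma/(2k)}$. Suppose that \eqref{eq:criterion} fails for a node $i$, and put $\sigma_n=p_i^{(n)}(1-p_i^{(n)})$. Along a subsequence, $\sigma_n/k_n\ge\delta$ for some $\delta>0$. Fix $r=\lceil50/\delta^2\rceil$ and split $i$ into $r$ equal pieces. By Proposition \ref{prop:fine}, the gains along the subsequence are at least $\sigma_n^2/(100k_n)\ge\delta^2/100$.
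\end{proof}

\begin{REM}
For the Zipf law \eqref{eq:zipf} with $2\le k_n\le n$, the scheme is asymptotically fair if and only if $s\le1$ or $k_n\to\infty$. For $s>1$ and fixed $k$, unfairness was proved in \cite{GMS} for $k=2$ and suggested by simulations for larger $k$.
\end{REM}

We turn to the worst case over all weight distributions.

\begin{TM}\label{thm:sharp}
With $\gamma$ as in \eqref{eq:gamma},
\[
\lim_{k\to\infty}k\sup\Delta=\lim_{k\to\infty}k\sup|\Delta|=\gamma .
\]
The suprema are over all weight distributions with at least $k$ nodes of positive weight, all nodes, and all splittings into any number of pieces.
\end{TM}
\begin{proof}
\emph{Upper bound.} Consider first any sequence as in Proposition \ref{prop:limit} with $T<\infty$. Put $\ell=\frac1T\int_0^T\lambda$, so that $\lambda(T)\le\ell\le p$. Let $Z$ be a random variable whose law is the sum of $\ell\delta_1+(p-\ell)\delta_0$ and the image of $\beta$ under $y\mapsto y^T$. For $t>0$ we have $G(t):=\bbE[Z^t]=\ell+\mu(Tt)$, and hence
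\[
\kappa:=\int_0^1G=\frac1T,\qquad z:=G(1)=\ell+\mu(T)>0 .
\]
For every $\tau\in[0,1]$, the inequalities $\lambda(T)\le\ell\le p$ give
\begin{equation}\label{eq:reduce}
\frac1T\left(\frac{\lambda(T)}{\lambda(T)+\mu(T)}-p(1-\tau)\right)\le\kappa\ell\Big(\frac1z-1+\tau\Big).
\end{equation}
For $\tau=0$ the right side is at most $\gamma$, by Lemma \ref{lem:extremal}. By compactness, this proves
\begin{equation}\label{eq:sets}
\limsup_{k\to\infty}\ k\sup_{P,B}\big(V_k^{(P)}(B)-P(B)\big)\le\gamma .
\end{equation}

Now take any sequence of splittings with $k\to\infty$. Pass to a subsequence along which Proposition \ref{prop:limit} applies to the split networks, with $B_k$ the set of pieces. It then also applies to the original networks and the sets $\{i\}$. There $\beta$ is the same, and $\alpha$ is replaced by $p\delta_0$ because $xe^{-kx}\le1/k$. Consequently
\begin{equation}\label{eq:unsplit}
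k\big(V_k^{(P_k)}(\{i\})-p_{k,i}\big)\longrightarrow-\frac p{T_0},
\end{equation}
where $T_0\ge T$ solves $\int_0^{T_0}\mu=1$, and $T_0=\infty$ if there is no finite solution.

If $T=\infty$, then $k\Delta\to0$. Otherwise $k\Delta$ converges to the left side of \eqref{eq:reduce} with $\tau=T/T_0$. If $\tau>0$, then $\int_T^{T_0}\mu=\int_0^T\lambda=T\ell$, so
\[
\int_1^{1/\tau}G=\ell\Big(\frac1\tau-1\Big)+\ell=\frac\ell\tau .
\]
Thus Lemma \ref{lem:extremal} applies whether or not $\tau=0$, and $\lim k\Delta\le\gamma$. For losses, write
\[
-\Delta=\big(V_k^{(\widehat P_k)}(B_k^c)-\widehat P_k(B_k^c)\big)+\big(V_k^{(P_k)}(\{i\})-p_{k,i}\big).
\]
By \eqref{eq:sets} and \eqref{eq:unsplit}, $\lim(-k\Delta)\le\gamma$.

\emph{Lower bound.} Fix $u,y\in(0,1)$ and put
\[
\kappa=u+(1-u)\frac{1-y}{\log(1/y)},\qquad c=\frac{1-u}{\kappa\log(1/y)} .
\]
For large $k$, take one node of weight $u$, then $\lfloor ck\rfloor$ equal nodes of total weight $1-u-1/k$, and $k$ further nodes of weight $k^{-2}$ each. Split the first node into $k^2$ equal pieces. In Proposition \ref{prop:limit} we get $\lambda(t)=u$ and $\mu(t)=(1-u)y^{\kappa t}$, so $T=1/\kappa$. Together with \eqref{eq:unsplit}, this gives
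\[
\lim_{k\to\infty}k\Delta\ge\kappa\Big(\frac u{u+(1-u)y}-u\Big).
\]
The supremum of the right side over $u$ and $y$ is $\gamma$.
\end{proof}

\begin{REM}
Numerically, the worst case is a node of weight about $0.36$ that splits finely, while almost all the remaining weight is shared equally by about $0.34k$ nodes.
\end{REM}

For the remaining results we separate two opposite effects of a splitting. A piece can be the last draw even if another piece was drawn before, which helps the splitting node. The sample also becomes shorter, which gives more influence to an outside node drawn last. Let $E$ be the event that $\widehat X_{\widehat v}$ is a piece and that some other piece was drawn earlier.

\begin{LM}\label{lem:decomp}
We have $\Delta=\Delta_+-p\Delta_-$, where
\[
\Delta_+=\bbE\Big[\frac{\mathbf 1_E}{\widehat v+1}\Big],\qquad \Delta_-=\bbE\Big[\frac1{\widehat v+1}-\frac1{v+1}\Big]\ge0 .
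\]
\end{LM}
\begin{proof}
The event $\{\widehat X_{\widehat v}\in B\}$ is the disjoint union of $E$ and $\{X_v=i\}$, and $\widehat v=v$ on the latter. Apply \eqref{eq:identity} to both networks and subtract.
\end{proof}

\begin{TM}\label{thm:small}
Suppose that $\eta:=k\|P\|_\infty\le1/4$. Then every splitting satisfies
\[
(1-3\eta)\,S\le\Delta\le(1+4\eta)\,S,\qquad\text{where}\quad S=\frac{k-1}{k+1}\Big(p^2-\sum_{a=1}^rx_a^2\Big).
\]
\end{TM}
\begin{proof}
Note that $S=\frac{k-1}{k+1}\sum_{a\ne b}x_ax_b$, with the sum over ordered pairs. Let $I_1,\dots,I_k$ be the distinct nodes of the split network in order of appearance. Given $I_1,\dots,I_{j-1}$, an unseen piece $a$ equals $I_j$ with probability between $x_a$ and $x_a/(1-\eta)$.

The event $E$ is the union of the events $\{I_j=a,I_k=b\}$ over $j<k$ and pieces $a\ne b$. Since $\widehat v\ge k$,
\[
\Delta\le\Delta_+\le\frac S{(1-\eta)^2}\le(1+4\eta)S .
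\]
For the lower bound, require in addition that no other $I_l$ is a piece. The resulting events are disjoint, and each has probability at least
\[
x_ax_b\Big(1-\frac p{1-\eta}\Big)^{k-2}\ge x_ax_b\,\frac{1-2\eta}{1-\eta}.
\]
Lemma \ref{lem:wait} gives $\bbE[\widehat v\mid I_1,\dots,I_k]\le k/(1-\eta)$. By Jensen's inequality, the conditional mean of $1/(\widehat v+1)$ is at least $(1-\eta)/(k+1)$. Hence $\Delta_+\ge(1-2\eta)S$. Finally, $\widehat v<v$ requires two pieces among $I_1,\dots,I_k$, so
\[
p\Delta_-\le\frac p{k+1}\binom k2\frac{\sum_{a\ne b}x_ax_b}{(1-\eta)^2}\le\frac{\eta S}{2(1-\eta)^2}\le\eta S .\qedhere
\]
\end{proof}

\begin{REM}
Fix $k$ and split the heaviest node of the Zipf law \eqref{eq:zipf} into two halves, as in the simulations of \cite[Section 5]{GMS}. As $n\to\infty$, the gain is asymptotic to
\[
\frac{k-1}{2(k+1)}(1-s)^2n^{2s-2}\quad\text{for }s<1,\qquad\frac{k-1}{2(k+1)}(\log n)^{-2}\quad\text{for }s=1 .
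\]
\end{REM}

\section{Counterexamples and questions}\label{sec:counter}

Conjecture 5.1 of \cite{GMS} asserts that, for every $k$, the gains have a positive limit whenever the weight distributions and the splittings converge to a weight distribution and a splitting. For constant sequences it says that $\Delta>0$ for every splitting. This is true for $k=2$ by \cite[Proposition 4.1]{GMS}, but for no larger $k$.

\begin{PROP}\label{prop:counter}
For every $k\ge3$ there is $q_k>0$ with the following property. If a node of weight $1-q$, with $0<q<q_k$, is split into $k-1$ equal pieces, then $\Delta<0$.
\end{PROP}
\begin{proof}
Let $q\le1/2$, so that each piece has weight at least $1/(2k)$. As there are only $k-1$ pieces, the event $E$ requires that an outside node appear before some piece does. Hence $\Delta_+\le2k^2q$.

Let $\rho$ be the first time at which all pieces have appeared, so that $\bbE\rho\le2k^2$. Let $W$ be the waiting time after $\rho$ for an outside node. Then $\widehat v\le\rho+W$, and $W$ is geometric with parameter $q$ and independent of $\rho$. By Jensen's inequality,
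\[
\bbE\Big[\frac1{\widehat v+1}\Big]\ge\sum_{n\ge1}\frac{q(1-q)^{n-1}}{n+2k^2+1}=(1+o(1))\,q\log\frac1q\qquad(q\to0).
\]
The original network needs at least $k-1\ge2$ outside draws, so
\[
\bbE\Big[\frac1{v+1}\Big]\le\bbE\Big[\frac1{t_2-1}\Big]=\sum_{n\ge2}q^2(1-q)^{n-2}=q .
\]
Lemma \ref{lem:decomp} gives $\Delta\le-(1+o(1))\,q\log(1/q)$, uniformly in the outside weights.
\end{proof}

Losses are not confined to dominant nodes. Every fixed splitting loses once $k$ is large.

\begin{TM}\label{thm:loss}
Consider a splitting into $r\ge2$ pieces, the smallest of which has weight $\eps$. If $k\ge22\eps^{-1}\log(1/\eps)$ and $P$ has at least $k$ nodes of positive weight, then $\Delta<0$.
\end{TM}
\begin{proof}
We have $\eps\le1/2$ and $r\le p/\eps<k$. Let $c_m=\bbP(k-r\le D_m\le k-2)$. Then $c_m=0$ for $m<k-r$, and $c_{k-2}>0$. Let $\delta_m$ be the probability that some piece is unseen at time $t_m$. For $m\ge2$, a union bound gives
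\begin{equation}\label{eq:delta}
\delta_m\le r\Big(\frac q{q+\eps}\Big)^m\le\frac p\eps\cdot\frac{q^2}{\eps^2}(1+\eps)^{2-m}\le\frac94\,pq^2\eps^{-3}e^{-0.8\eps m}.
\end{equation}

On $E$ there are $l\in\{2,\dots,r\}$ and $m$ such that $D_m=k-l$ and the $l$-th distinct piece appears at the time $\widehat v\in(t_m,t_{m+1})$. Since $D_m$ is independent of the times $(t_m)$ and of the pieces, and $t_m\ge m$,
\[
\Delta_+\le\sum_{m\ge k-r}c_m\frac{\delta_m}m .
\]
Next,
\[
\Delta_-=\sum_n\frac{\bbP(\widehat v\le n<v)}{(n+1)(n+2)} .
\]
If $k-r\le D_m\le k-2$ and all pieces have been seen by time $t_m$, then $\widehat v\le t_m<v$. We keep only these times. By independence, Jensen's inequality and $\bbE t_m=m/q$,
\[
\Delta_-\ge\sum_{m\ge k-r}c_m\Big(\bbE\Big[\frac1{(t_m+2)^2}\Big]-\frac{\delta_m}m\Big)\ge\sum_{m\ge k-r}c_m\Big(\frac{q^2}{(m+2)^2}-\frac{\delta_m}m\Big).
\]
By Lemma \ref{lem:decomp}, it remains to show that $2\delta_m/m<pq^2/(m+2)^2$ for $m\ge k-r$. For such $m$ we have $y:=\eps m\ge\eps k-1\ge20\log(1/\eps)$, and in particular $(m+2)^2\le2m^2$. Using \eqref{eq:delta} and $ye^{-0.4y}\le1$, we find
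\[
\frac{2\delta_m(m+2)^2}{m\,pq^2}\le9\eps^{-4}ye^{-0.8y}\le9\eps^{-4}e^{-0.4y}\le9\eps^4<1 .\qedhere
\]
\end{proof}

\begin{REM}
Fix a node of weight $p\in(0,1)$ and take $k$ large in terms of $p$. Splitting the node into two halves loses voting power by Theorem \ref{thm:loss}, while splitting it into sufficiently many equal pieces gains by Proposition \ref{prop:fine}. This proves, for large $k$, the change of sign in $r$ that was observed numerically in \cite[Section 5]{GMS} for Zipf laws with $s>1$.
\end{REM}

Our results leave the following questions open.

\begin{QUE}
For splittings into $r$ equal pieces, can the gain change sign more than once as $r$ grows?
\end{QUE}

\begin{QUE}
Does $|\Delta|\le\gamma/k$ hold for every $k\ge2$?
\end{QUE}

\section{Appendix}

We solve the extremal problem used in the proof of Theorem \ref{thm:sharp}. For $y\in[0,1]$ let $F(y)=\int_0^1y^t\,dt$, so that $F(y)=(1-y)/\log(1/y)$ on $(0,1)$. Since $t\mapsto y^t$ has a nonnegative fourth derivative, Simpson's rule gives $F(y)\le(1+4\sqrt y+y)/6$. With $4\sqrt y\le1+4y$ and $4\sqrt y\le\frac12+8y$, this yields
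\begin{equation}\label{eq:F}
F(y)\le\frac13+\frac56y,\qquad F(y)\le\frac14+\frac32y .
\end{equation}

\begin{LM}\label{lem:extremal}
Let $Z$ be a random variable in $[0,1]$ with mean $z>0$. Put $G(t)=\bbE[Z^t]$ for $t>0$, and $\kappa=\int_0^1G$. Let $0\le\ell\le\bbP(Z=1)$ and $\tau\in[0,1]$, and suppose that either $\tau=0$ or $\tau\int_1^{1/\tau}G=\ell$. Then
\[
\Phi:=\kappa\ell\Big(\frac1z-1+\tau\Big)\le\gamma .
\]
\end{LM}
\begin{proof}
Recall that $\gamma>0.316>5/16$.

\emph{Step 1: two simple ranges.} As $G$ is nonincreasing, $\ell\le z(1-\tau)$. With $c=\ell/z$, this gives $\tau\le1-c$ and $\Phi\le\kappa\ell(1-\ell)/z$. The first bound in \eqref{eq:F} has slack $1/6$ at $y=1$, so
\[
\kappa=\bbE F(Z)\le\frac13+\frac56z-\frac\ell6 .
\]
If $c\le0.7$, then
\[
\Phi\le(1-\ell)\Big(\frac{c(2-\ell)}6+\frac{5\ell}6\Big)\le\frac{(1-\ell)(14+43\ell)}{60}\le\frac{57^2}{240\cdot43}<0.315 .
\]
If $c>0.7$ and $z\ge5/8$, then $\kappa/z\le\frac8{15}+\frac56-\frac7{60}=\frac54$, so $\Phi\le5/16$. From now on we assume that $c>0.7$ and $z<5/8$. In particular, $\tau<0.3$.

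\emph{Step 2: comparison with a two-point law.} Define $u$ and $y\in[0,1)$ by
\[
1-y=\frac{\bbE[(1-Z)^2]}{1-z},\qquad1-u=\frac{(1-z)^2}{\bbE[(1-Z)^2]} .
\]
By the Cauchy--Schwarz inequality, $u\ge\bbP(Z=1)\ge\ell$. The law $u\delta_1+(1-u)\delta_y$ has the same first two moments as $Z$. We claim that
\begin{equation}\label{eq:hermite}
G(t)\le u+(1-u)y^t\qquad\text{for }t\in(0,1]\cup[2,\infty).
\end{equation}
If $y=0$, then $Z$ takes only the values $0$ and $1$, and equality holds. Otherwise, let $\Pi$ be the polynomial of degree at most two that agrees with $\varphi(x)=x^t$ at $1$, and agrees with it in value and derivative at $y$. For each $x\in(0,1]$ there is $x'\in(0,1]$ with
\[
\varphi(x)-\Pi(x)=\tfrac16\varphi'''(x')(x-y)^2(x-1).
\]
For the stated $t$ we have $\varphi'''\ge0$, so $\varphi\le\Pi$ on $[0,1]$. Taking expectations proves \eqref{eq:hermite}.

Put $w=1/z-1$, $d=z-u=(1-u)y$ and $\eps=d/z$. Then $0\le\eps\le1-c<0.3$. Integrating \eqref{eq:hermite} gives $\kappa\le u+(1-u)F(y)$. By the definition of $\gamma$ (and continuity, if $y=0$) and by the second bound in \eqref{eq:F},
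\begin{equation}\label{eq:kappa}
\kappa uw\le\gamma,\qquad\kappa\le\frac{1+3(1+\eps)z}4 .
\end{equation}
If $\tau=0$, then $\Phi\le\kappa uw$ and we are done.

Let $\tau>0$, so that $1/\tau>2$. Since $d<3/16<(1-z)/2$, we have $y=d/(1-z+d)<1/3$. The function $G$ is convex, with $G(1)=u+d$ and $G(2)=u+dy$. Using convexity on $[1,2]$ and \eqref{eq:hermite} beyond $2$, we get
\[
\int_1^{1/\tau}(G-u)\le d\Big(\frac{1+y}2+\frac y{\log(1/y)}\Big)\le d ,
\]
where the last fraction is read as $0$ if $y=0$. Hence $\ell\le u-\tau(u-d)$, and
\begin{equation}\label{eq:quadratic}
\Phi\le\kappa\big(u-\tau(u-d)\big)(w+\tau),\qquad u-d=(1-2\eps)z>0 .
\end{equation}

\emph{Step 3: maximizing over $\tau$.} If $w(u-d)\ge u$, then \eqref{eq:quadratic} gives $\Phi\le\kappa uw\le\gamma$. Otherwise $z>z_*:=(1-2\eps)/(2-3\eps)$. Maximizing the quadratic in \eqref{eq:quadratic} over all real $\tau$ and using \eqref{eq:kappa}, we obtain
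\[
\Phi\le\kappa\,\frac{(u+w(u-d))^2}{4(u-d)}\le H(z):=\frac{(1+3(1+\eps)z)(1-2\eps+\eps z)^2}{16(1-2\eps)z}.
\]
For fixed $\eps$, the function $H$ is a nonnegative combination of $1/z$, $1$, $z$ and $z^2$, and so it is convex. It therefore suffices to bound it at the endpoints of $[z_*,5/8]$. For $0\le\eps\le0.3$,
\begin{align*}
H(z_*)&=\frac{(5-6\eps-6\eps^2)(1-\eps)^2}{4(2-3\eps)^2}=\frac5{16}-\frac{\eps(4+\eps-24\eps^2+24\eps^3)}{16(2-3\eps)^2}\le\frac5{16},\\
H(5/8)&=\frac{(23+15\eps)(8-11\eps)^2}{5120(1-2\eps)}=\frac5{16}-\frac{128-112\eps-143\eps^2-1815\eps^3}{5120(1-2\eps)}\le\frac5{16}.
\end{align*}
In the first line we used $24\eps^2<4$. In the second, the last numerator is decreasing in $\eps$ and exceeds $32$ at $\eps=0.3$. Thus $\Phi\le5/16<\gamma$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BPS} A.~Ben-Hamou, Y.~Peres and J.~Salez. Weighted sampling without replacement. arXiv:1603.06556, 2016.

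\bibitem{Ben} G.~Bennett. Probability inequalities for the sum of independent random variables. \emph{J. Amer. Statist. Assoc.}, 57:33--45, 1962.

\bibitem{GMS} A.~Gutierrez, S.~M\"uller and S.~\v{S}ebek. On asymptotic fairness in voting with greedy sampling. \emph{Adv. in Appl. Probab.}, 2023. arXiv:2101.11269.

\bibitem{Kar} S.~Karlin. Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.}, 17:373--401, 1967.

\bibitem{MPCS} S.~M\"uller, A.~Penzkofer, D.~Camargo and O.~Saa. On fairness in voting consensus protocols. arXiv:2012.08313, 2020.

\bibitem{Pat} P.~K. Pathak. On inverse sampling with unequal probabilities. \emph{Biometrika}, 51:185--193, 1964.

\bibitem{PB} S.~Popov and W.~J. Buchanan. FPC-BI: Fast probabilistic consensus within Byzantine infrastructures. \emph{J. Parallel Distrib. Comput.}, 147:77--86, 2021.

\bibitem{Sam} M.~R. Sampford. Methods of cluster sampling with and without replacement for clusters of unequal sizes. \emph{Biometrika}, 49:27--40, 1962.

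\bibitem{SRR} J.~Shin, A.~Ramdas and A.~Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? arXiv:1905.11397, 2019.

\bibitem{SW} N.~Starr and M.~B. Woodroofe. Remarks on a stopping time. \emph{Proc. Natl. Acad. Sci. USA}, 61:1215--1218, 1968.

\end{thebibliography}
\end{document}
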